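# An Oracle Property by Design: Minimax Estimation of Interaction Models in Polynomial Time From Randomized Two-Level Experiments

Claude

*Autonomous unpublished manuscript*

We study interaction models in which at most $s$ of $p$ two-level factors are active, the bound $s$ is known, and the experimenter chooses the factor levels. We construct a randomized, nonsequential design under which the cost of not knowing the active factors is additive. Suppose that the errors are Gaussian, the interaction order $d\ge2$ is fixed, $p$ is large, and the run size $n$ is at least a constant times $q+s\log p$, where $q$ counts the terms of order at most $d$ in $s$ factors. For every such model, with probability $1-\eta$, our estimate selects no inactive factor and has squared error at most $(1+\eta)\sigma^2(\sqrt q+\sqrt{2s\log p})^2/n$. No condition is placed on the sizes of the coefficients, and for fixed $d$ and $\eta$ the computing time is polynomial in $n$ alone. When either term dominates, the leading constant is optimal among all two-level designs, including sequential ones. For strongly hereditary models with $r\ge s$ two-way interactions, the method attains the minimax rate $\sigma^2\{s\log(ep/s)+r\log(es^2/r)\}/n$ in probability, once $n$ exceeds a constant times the expression in braces.

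KEY WORDS: Aliasing; Group screening; Minimax risk; Strong heredity.

## 1. INTRODUCTION

Suppose that an experimenter sets $p$ factors at levels $\mathbf x_i\in\{-1,1\}^p$ and records a response $y_i$, for $i=1,\dots,n$. We write the mean response as

$$f(\mathbf x)=\sum_{|T|\le d}f_T\,x_T,\qquad x_T=\prod_{j\in T}x_j. \tag{1}$$

The case $d=2$ is the model with main effects and two-way interactions. Strong heredity allows an interaction only if its parent terms are present. A hereditary model with $s$ main effects therefore involves only $s$ factors, however many interactions it has. We measure error by $\|\hat f-f\|^2=\sum_T(\hat f_T-f_T)^2$, which is also the squared prediction error averaged over all $2^p$ settings.

Choi, Li, and Zhu (2010) built strong heredity into a penalized criterion, SHIM, and showed that a local minimizer behaves asymptotically like an estimate that knows the true model. Their theorem requires $p=o(n^{1/10})$, and their algorithm is not guaranteed to find that minimizer. Oracle properties of this kind are also not uniform in the coefficients (Leeb and Pötscher 2008). The underlying question is how close a computable method can come to an oracle when $p$ is very large and the coefficients are arbitrary.

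Later work gives a partial answer for $d=2$. With $s$ main effects and $r$ interactions, Ye and Yang (2019) found the minimax rate under a sparse Riesz condition to be

$$\frac{\sigma^2}{n}\Psi_r,\qquad \Psi_r=s\log\frac{ep}{s}+r\log\frac{es^2}{r}. \tag{2}$$

Their estimate searches over all hereditary models. Convex methods, such as that of Bien, Taylor, and Tibshirani (2013), are computable. However, the best bounds we know for hierarchical convex penalties have order $\sigma^2(s+r)\log p/n$ (Zhao and Leng 2016; She, Wang, and Jiang 2018). These bounds charge $\log p$ for each interaction, whereas (2) charges it only for each factor. Stagewise methods (Hao and Zhang 2014) require sufficiently large main effects.

Our starting point is Section 4.2 of Choi, Li, and Zhu (2010), where SHIM is applied to a fractional factorial design whose interactions are completely aliased. That example lies outside their theory, and it suggests asking what aliasing can contribute. We show that suitably arranged aliasing makes the search for the active factors easy. There are three results.

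1. For interactions of any order, the problem with $p$ factors reduces to a problem with $O(s^2)$ grouped factors. The added error has leading term $2\sigma^2s\log p/n_2$, where $n_2$ is the number of runs spent on the reduction. This requires $n_2$ to be large relative to $9^ds\log p$; a version for bounded responses has no such requirement (Theorem 1).
2. For fixed $d$, this yields an oracle property that is uniform in the coefficients (Theorem 2). For $d=2$ and $r\ge s$, it yields the rate (2) (Theorem 3). Both estimates take time polynomial in $n$, even when $p$ is nearly exponential in $n$.
3. No two-level design and no estimate can improve these rates. Nor can the leading constant of Theorem 2 be improved when one of its two terms dominates (Theorem 4).

The guarantees hold for each fixed model, with high probability over the randomization and the errors. They do not apply to observational data. The upper bounds use heredity only through the bound on the number of active factors.

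Section 2 describes the design and the algorithm, and Section 3 states the theorems. Section 4 compares them with earlier results, and Section 5 concludes. The proofs follow in the Supplemental Materials.

## 2. THE STAGGERED DESIGN

The experiment has two parts, both fixed before any response is seen. *Pilot runs* move the factors in groups and reveal the form of the model. *Labeling runs* reveal which member of each group is responsible.

### 2.1 Design

Assume $p\ge3$ and $1\le d\le s\le p$. Fix a tolerance $0<\delta\le1/10$, and set

$$m=\lceil s^2/\delta\rceil,\qquad Q=\lceil(m\log p)^{1/\delta^5}\rceil,\qquad L=\Big\lceil\frac{\log p}{\log Q}\Big\rceil,$$
$$H=\lceil\delta^{-1}\log(d/\delta)\rceil,\qquad \lambda=(1+\delta)\log Q .$$

Assign each factor $j$ independently to a uniformly chosen group $h(j)\in\{1,\dots,m\}$. The *address* of factor $j$ is the $L$-digit expansion of $j-1$ in base $Q$. For a word $\pi$, let $\pi|_k$ denote its first $k$ digits.

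*Pilot Runs.* A pilot run chooses $\mathbf w\in\{-1,1\}^m$ and sets $x_j=w_{h(j)}$. Its mean response is

$$g(\mathbf w)=f(w_{h(1)},\dots,w_{h(p)})=\sum_Tg_Tw_T .$$

With probability at least $1-\delta/2$, the active factors fall in different groups. In that case $g$ is $f$ with its variables renamed. For a set $U$ of groups we write $g^U=\sum_{T\subset U}g_Tw_T$.

*Labeling Runs.* For each run $i=1,\dots,n_2$, draw the following independently:

- a time $t_i$, uniform on $\{1-H,\dots,L\}$;
- for each group $u$, an offset $G_{iu}$ with $P(G_{iu}\ge k)=(1-\delta)^k$ for $k=0,1,\dots$;
- for each group $u$ and each word $\pi$ of length $0,\dots,L$, a uniform sign $\xi_i(u,\pi)$.

The *depth* of group $u$ in run $i$ is $D_{iu}=\min\{L,\max\{0,t_i+G_{iu}\}\}$. A factor $j$ in group $u$ with address $\pi$ is set to

$$x_{ij}=\xi_i(u,\pi|_{D_{iu}}). \tag{3}$$

Thus two factors in the same group are aliased in run $i$ when their addresses agree to depth $D_{iu}$.

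The offsets have the following purpose. An interaction is informative about one of its factors when the levels of its other factors are known. The offsets stagger the depths so that this happens often, however much of each address has been found so far.

### 2.2 Algorithm

The input is a pilot estimate $\hat g=\sum_{|T|\le d}\hat g_Tw_T$. The *state* of the algorithm consists of a word $\pi_u$, of length $\ell_u$, for each group $u$. Let $F=\{u:\ell_u=L\}$ be the set of finished groups.

In run $i$, group $u$ is *known* if $D_{iu}\le\ell_u$, and is *at the frontier* if $D_{iu}=\ell_u+1$. A term $T$ is *exposed at* $u\in T$ if $u$ is at the frontier and all other members of $T$ are known. For $T\not\subset F$, the probability that a run exposes $T$ is

$$\omega_T=\frac1{L+H}\sum_{t=1-H}^{L}\sum_{u\in T}P(D_{u}=\ell_u+1\mid t)\prod_{v\in T\setminus\{u\}}P(D_{v}\le\ell_v\mid t).$$

The steps are as follows.

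1. *Initialization.* Let every $\pi_u$ be empty.
2. *Weights.* Put $z_{iv}=\xi_i(v,\pi_v|_{D_{iv}})$ if $v$ is known in run $i$, and $z_{iv}=0$ otherwise. Put $a_{iu}=0$ unless $u$ is at the frontier, in which case
$$a_{iu}=\sum_{T\ni u}\frac{\hat g_T}{\omega_T}\prod_{v\in T\setminus\{u\}}z_{iv}.$$
3. *Trimming.* Put $\tilde y_i=y_i-\hat g^F(\mathbf z_i)$ and $R_i=|\tilde y_i|\,\|\mathbf a_i\|$. For $0\le k\le\min(s\lambda,n_2)$, let $I_k$ be the runs that remain after deleting the $k$ with the largest $R_i$, breaking ties by index.
4. *Testing.* For each $u\notin F$, each digit $b$, and each $k$, check whether
$$\sum_{i\in I_k}\tilde y_ia_{iu}\,\xi_i(u,\pi_ub)>\Big(2\lambda\sum_{i\in I_k}\tilde y_i^2a_{iu}^2\Big)^{1/2}. \tag{4}$$
If some test passes, take the first in a fixed order, append $b$ to $\pi_u$, and return to step 2.
5. *Output.* If no test passes, select the factors with addresses $\pi_u$, $u\in F$. Obtain $\hat f$ by substituting them for the corresponding variables of $\hat g^F$. If some address is invalid, return $\hat f=0$.

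There are at most $mL+1$ rounds. Given look-up access to the recorded randomization, the number of arithmetic operations is polynomial, for fixed $\delta$, in $n_2$, $s$, $\log p$, and the number of terms of $\hat g$. The algorithm does not use the error variance.

*Bounded Responses.* For binary or other bounded responses we take $\tilde y_i=y_i$ in step 3. We call this the *bounded version*. Here $f$ is the mean response itself, so the choice $d=s$ allows any link function.

### 2.3 Computing the Pilot Estimate

Theorem 1 accepts any pilot estimate. For Theorems 2 and 3 we use least squares and the following two tools.

*Sparse Regression.* Let $\mathbf Z$ be the $n\times N$ matrix of candidate terms, and let $k\le N$ bound the number of nonzero coefficients. Write $\|\cdot\|_{(k)}$ for the Euclidean norm of the $k$ entries largest in absolute value. We use a penalized relative of the Dantzig selector (Candès and Tao 2007),

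$$\hat{\boldsymbol\theta}\in\arg\min_{\boldsymbol\vartheta}\ k^{-1/2}\|\boldsymbol\vartheta\|_1+\Gamma\,\big\|n^{-1}\mathbf Z^\top(\mathbf y-\mathbf Z\boldsymbol\vartheta)\big\|_{(k)},\qquad\Gamma=4000\cdot81^d. \tag{5}$$

This convex program can be solved to any precision in polynomial time, and we ignore the numerical error. A bound $k>N$ is replaced by $N$.

*Screening the Groups.* Split $n_0$ pilot runs equally into $K_0=\lceil2\cdot36^d\sqrt s\log(s/\delta)\rceil$ blocks. In block $b$, put each group in a set $J_b$ independently with probability $1/(2\sqrt s)$. Hold the other groups at random levels throughout the block. Run the groups of $J_b$ in mirror pairs $\pm\mathbf w$, with $\mathbf w$ uniform.

The half-difference of a pair involves only terms of odd order in $J_b$. Fit these terms by (5) with

$$k=k_0=\sum_{j\le d,\ j\text{ odd}}\binom{s_0}{j},\qquad s_0=\lceil\sqrt s+\log(K_0/\delta)\rceil .$$

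Let $\hat\beta_{bu}$ be the fitted main effect of group $u$, with $\hat\beta_{bu}=0$ for $u\notin J_b$. The screened set $U$ consists of the $s$ groups with the largest $\sum_b\hat\beta_{bu}^2$.

## 3. ORACLE PROPERTY

### 3.1 An Oracle Inequality for Interactions of Any Order

*Problem Setup.* The mean response has the form (1). We use the following conditions.

- **(C1)** Given the design, the responses are independent. The conditional law of $y$ given $\mathbf x$ is the same in every run, has variance at most $\sigma^2$, and depends only on the factors in a set $S$ with $|S|\le s$. These are the *active* factors.
- **(C2)** $E(y^2\mid\mathbf x)\le M^2$ for all $\mathbf x$.
- **(C3)** The errors $y_i-f(\mathbf x_i)$ are independent $\mathrm N(0,\sigma^2)$.

Constants may change from line to line. In the statements they depend only on their subscripts.

**Lemma 1.** In every state, every term $T\not\subset F$ with $|T|\le d$ satisfies $\omega_T\ge(1-2\delta)/(L+H)$.

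Lemma 1 says that an unresolved interaction is exposed in almost the share of runs that one would devote to a single digit of a main effect. Its order enters only through $H$, which grows like $\log d$.

**Theorem 1 (Additive cost of search).** Assume (C1). Let $\hat g$ be any polynomial of order at most $d$ computed from the pilot runs, and put

$$\rho=\frac s{n_2}\big\{(2+C\delta)\log p+C_\delta\log(2d)\log(2s\log p)\big\}.$$

For either version of the algorithm, with probability at least $1-3\delta$, no inactive factor is selected and the corresponding bound below holds.

(a) For the standard version, if $9^d\rho<1$, then
$$\|\hat f-f\|^2\le\frac{\|\hat g-g\|^2+\sigma^2\rho}{1-9^d\rho}.$$

(b) For the bounded version, under (C2) and for all $d$ and $n_2$,
$$\|\hat f-f\|^2\le\|\hat g-g\|^2+M^2\rho .$$

The pilot problem has only $m=O(s^2)$ variables. All dependence on $p$ is in $\rho$, which does not involve the number of interactions. Any further structure, such as sparsity or low rank, can be exploited in the pilot and passes to $\hat f$.

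Part (a) allows arbitrarily large coefficients. It gives exact recovery when $\sigma=0$ and the pilot is exact. An exponential factor in $d$ is then unavoidable, because nonsequential exact recovery of a Boolean function of $d$ factors needs order $2^d\log p$ runs (Bshouty and Costa 2017).

### 3.2 Oracle Property When $p\to\infty$

Let $q=\sum_{j\le d}\binom sj$. An oracle that is told $s$ factors containing the active ones, and fits all $q$ terms with an orthogonal design, has risk $\sigma^2q/n$.

**Theorem 2 (Uniform oracle property).** Fix $d\ge2$ and $0<\eta<1$. Let $p\ge C_{d,\eta}$, $d\le s\le p$, and $n\ge C_{d,\eta}(q+s\log p)$. There are a randomized nonsequential two-level design with at most $n$ runs, and an estimate computable in time $n^{C_{d,\eta}}$, with the following property. For every model (1) satisfying (C1) and (C3), with probability at least $1-\eta$, no inactive factor is selected and

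$$\|\hat f-f\|^2\le(1+\eta)\,\frac{\sigma^2}{n}\Big(\sqrt q+\sqrt{2s\log p}\Big)^2. \tag{6}$$

If $s\log p=o(q)$, the bound is $1+\eta+o(1)$ times the risk of the oracle. For two-way interactions this condition is $\log p=o(s)$. The main effects may be arbitrarily small relative to the interactions or to the noise.

The next theorem also exploits sparsity among the interactions. Let $\mathcal H(p,s,r)$ be the set of strongly hereditary models of order two with at most $s$ main effects and at most $r$ interactions.

**Theorem 3 (Minimax rate under strong heredity).** Fix $0<\eta<1$. Let $s\le r\le\binom s2$, $s\le p$, and $n\ge C_\eta\Psi_r$. There are a randomized nonsequential two-level design with at most $n$ runs, and an estimate computable in time $n^{C_\eta}$, both depending on $s$ and $r$, with the following property. For every $f\in\mathcal H(p,s,r)$, under (C1) and with probability at least $1-\eta$, no inactive factor is selected and

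$$\|\hat f-f\|^2\le C_\eta\,\sigma^2\Psi_r/n .$$

Only a bounded error variance is required. The restriction $r\ge s$ covers the range where heredity matters, since for smaller $r$ it does not change the minimax rate (Ye and Yang 2019).

### 3.3 Optimality Among All Designs

**Theorem 4 (Lower bounds).** Assume (C3) with $\sigma>0$, and fix $0<\eta<1$. Consider any two-level design with $n$ runs, possibly randomized and sequential, and any estimate.

(a) If $p/s\ge C_\eta$, then for some model with $s$ main effects and no interactions, $\|\hat f-f\|^2\ge(1-\eta)\,2\sigma^2s\log(p/s)/n$ with probability at least $1-\eta$.

(b) If $q\ge C_\eta$, then for some strongly hereditary model of order $d$ in $s$ factors, $\|\hat f-f\|^2\ge(1-\eta)\sigma^2q/n$ with probability at least $1-\eta$.

(c) If $s\le r\le\binom s2$, then for some $f\in\mathcal H(p,s,r)$, $\|\hat f-f\|^2\ge c\,\sigma^2\Psi_r/n$ with probability at least $1/2$, where $c>0$ is absolute.

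Part (c) shows that Theorem 3 is rate optimal. To compare (a) and (b) with (6), note that $q\le2s\log p$ forces $s\le4\log p$ when $d\ge2$, so that $\log(p/s)\sim\log p$. Hence the leading constant in (6) is optimal when $q/(s\log p)$ tends to $0$ or to $\infty$. In between, it is within a factor of four of optimal.

## 4. COMPARISON WITH EARLIER RESULTS

*Error Bounds.* Table 1 lists the bounds for two-way interactions. When $s\asymp\log p$ and $r\asymp s^2$, Theorem 3 lowers the polynomial-time bound from order $\sigma^2s^3/n$ to order $\sigma^2s^2/n$. It needs only order $s^2$ runs, which is the order of the number of nonzero coefficients.

Table 1. Order of $n/\sigma^2$ times the squared error under strong heredity. The first two rows refer to in-sample prediction error.

| Method | Bound | Computation | Design |
|---|---|---|---|
| She, Wang, and Jiang (2018) | $(s+r)\log p$ | Convex, order $p^2$ variables | Given, with regularity conditions |
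| Ye and Yang (2019) | $\Psi_r$ | All hereditary models | Given |
| Theorem 3 | $\Psi_r$ | Polynomial in $n$ | Chosen and randomized |

The choice of design is central to our argument. With independent uniform rows, finding even one noisy term of order $d$ is a version of the sparse noisy parity problem, for which known algorithms take time $p^{\Omega(d)}$ (Valiant 2015). We do not prove a computational lower bound for other designs.

*Other Designed Measurements.* Classical group screening (Watson 1961; Lewis and Dean 2001) chooses its second stage after seeing the first. In learning theory, an additive search cost of order $s\log p$ is classical for sequential noiseless queries (Blum, Hellerstein, and Littlestone 1995). The nonsequential reductions in Bshouty and Costa (2017) also hash the factors into a small number of groups, but their run sizes are multiplied by $\log p$. The sparse Walsh transform of Amrollahi et al. (2019) pays $\log p$ for each term.

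Foucart et al. (2019) showed that factorized measurements make the recovery of sparse low-rank matrices tractable, which is close in spirit to our approach. Without a rank restriction, their count is of order $s^2\log(ep/s)$. The expression $2s\log(p/s)$ is familiar from main-effects regression (e.g., Su and Candès 2016). We know of no earlier result showing that a nonsequential design and a fast algorithm attain it in the presence of arbitrary interactions.

*Borrowed Ideas.* Searching by prefixes follows Kushilevitz and Mansour (1993). The moving time $t_i$ is a form of spatial coupling (Donoho, Javanmard, and Montanari 2013), and the repeated threshold tests resemble the decoder of Joseph and Barron (2014). Geometric offsets were used to make a maximum unique by Linial and Saks (1993). The trimming is in the spirit of Lugosi and Mendelson (2021). The screening step combines foldover (Box and Wilson 1951) with random base points (Morris 1991; Tyagi et al. 2018). Theorem 4 uses standard arguments; see Arias-Castro, Candès, and Davenport (2013) for related bounds on sequential designs.

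## 5. CONCLUSION

When the factor levels can be chosen, the search for an interaction model costs $\log p$ per active factor, and not per active term. For interactions of fixed order, this cost is attained by one nonsequential experiment and a polynomial-time analysis, with no condition on the signal strength.

The results are theoretical. The constants and the exponent of the running time are very large, and we have not studied the method numerically. Three questions remain open: the exact constant when $q\asymp s\log p$, adaptation to an unknown $s$, and the existence of a single nonrandom design with the same guarantees.

## SUPPLEMENTAL MATERIALS

We use three published results. In each, the vectors $\mathbf z_i$ are independent copies of $\mathbf z\in\mathbb R^N$.

**(F1)** (Bonami's lemma; O'Donnell 2014, chap. 9.) A polynomial $P$ of order at most $d$ in independent uniform signs satisfies $EP^4\le9^d(EP^2)^2$.

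**(F2)** (Mendelson's small-ball inequality; Tropp 2015, prop. 5.1.) For $\mathcal K\subset\mathbb R^N$ and $a,t>0$, with probability at least $1-e^{-t^2/2}$,
$$\inf_{\mathbf v\in\mathcal K}\Big(\sum_{i\le n}(\mathbf z_i^\top\mathbf v)^2\Big)^{1/2}\ge a\sqrt n\inf_{\mathbf v\in\mathcal K}P(|\mathbf z^\top\mathbf v|\ge2a)-2W-at.$$
Here $W=E\sup_{\mathbf v\in\mathcal K}n^{-1/2}\sum_i\varsigma_i\mathbf z_i^\top\mathbf v$, and the $\varsigma_i$ are independent uniform signs.

**(F3)** (Oliveira 2016, thm. 1.1.) Suppose that $E\mathbf z\mathbf z^\top=\mathbf I$ and $E(\mathbf z^\top\mathbf v)^4\le b^2\|\mathbf v\|^4$ for all $\mathbf v$. With probability at least $1-\delta$, the least eigenvalue of $n^{-1}\sum_i\mathbf z_i\mathbf z_i^\top$ is at least $1-Cb\sqrt{\{N+2\log(2/\delta)\}/n}$.

### Proof of Lemma 1

Let $Y=\max_{u\in T\setminus F}(G_u-\ell_u)$. Given the other offsets, the event that $u$ is the first maximizer has the form $\{G_u\ge k\}$ for some integer $k\ge0$. On $\{G_u\ge k+1\}$, $u$ is the only maximizer, and this event has $1-\delta$ times the probability. Summing over $u$ shows that the maximizer is unique with probability at least $1-\delta$.

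Also $Y\ge1-L$, and $P(Y>H)\le d(1-\delta)^H\le\delta$. So with probability at least $1-2\delta$, the maximizer is unique and $1-Y\in\{1-H,\dots,L\}$. Given such offsets, $t=1-Y$ has probability $1/(L+H)$. At that time the maximizer is at the frontier, and every other member of $T$ is known. ∎

### Proof of Theorem 1

The map $h$ is injective on $S$ except with probability $\delta/2$. Condition on such an $h$ and on $\hat g$, and put $A=h(S)$. For $u\in A$, let $\pi_u^*$ be the address of the active factor in group $u$. For $u\notin A$, let $\pi_u^*$ be any fixed word of length $L$.

Put $X_{iu}=\xi_i(u,\pi_u^*|_{D_{iu}})$. Given the depths, $\mathbf X_i$ is uniform on $\{-1,1\}^m$. The law of $y_i$ given the design depends only on $(X_{iu})_{u\in A}$, and has mean $g(\mathbf X_i)$.

Call a state *correct* if $\pi_u$ is a prefix of $\pi_u^*$ for $u\in A$ and is empty for $u\notin A$. There are at most $(L+1)^s$ correct states. In a correct state, $z_{iv}=X_{iv}$ whenever $v$ is known. Call a test $(u,b,k)$ *true* if $u\in A$ and $\pi_ub$ is a prefix of $\pi^*_u$, and *false* otherwise.

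Put $\Lambda=m\log p$, so that $\Lambda\ge1/\delta\ge10$. The definitions in Section 2.1 give
$$sL+1\le\Lambda,\qquad m\le\Lambda,\qquad s\lambda+1\le\Lambda^7,\qquad\delta^4\lambda\ge10\log\Lambda. \tag{7}$$

*Step 1: No false test passes.* Let $\mathcal G$ be generated by the depths, the responses, the signs of all empty words, and the signs $\xi_i(u,\pi)$ with $u\in A$ and $\pi$ a prefix of $\pi_u^*$. By (C1), the remaining signs are independent of $\mathcal G$.

Consider the modified algorithm that skips all false tests. It visits at most $sL+1$ states, all correct. These states, and the quantities $\tilde y_i$, $a_{iu}$, $I_k$ computed in them, are $\mathcal G$-measurable. A false test in one of these states uses signs independent of $\mathcal G$. By Hoeffding's inequality, it passes with conditional probability at most $e^{-\lambda}$.

By (7), the probability that any such test passes is at most
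$$(sL+1)\,mQ\,(s\lambda+1)\,e^{-\lambda}\le\Lambda^9Q^{-\delta}\le\delta.$$
Outside this event the two algorithms coincide, so the final state is correct.

*Step 2: Moments in a fixed correct state.* We drop the index $i$. Define
$$\phi=\hat g-\hat g^F,\qquad\Delta=g-\hat g^F,\qquad V=\sum_{T\not\subset F}\frac{\hat g_T^2}{\omega_T},\qquad\Phi=\sum_{u\in A}a_uX_u.$$
Let $\kappa^2=\sigma^2+9^d\|\Delta\|^2$ in case (a), and $\kappa^2=M^2$ in case (b).

Given the depths, $a_uX_u$ is the sum of $(\hat g_T/\omega_T)X_T$ over the terms exposed at $u$. A term is exposed at no more than one of its members. The conditional mean of $\tilde y$ given the design is $\Delta(\mathbf X)$ in case (a), and $g(\mathbf X)$ in case (b). For $T\not\subset F$, both have coefficient $g_T$, which vanishes unless $T\subset A$. Orthogonality of the $X_T$ therefore gives
$$E(\tilde y\,\Phi)=\sum_{T\not\subset F}g_T\hat g_T=\langle g,\phi\rangle,\qquad E\|\mathbf a\|^2=V. \tag{8}$$

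Let $\zeta=\Phi/\|\mathbf a\|$, with $\zeta=0$ if $\mathbf a=0$. Given the depths and the levels of the known groups, $\mathbf a$ is fixed and $\zeta$ is a sum of independent signs with coefficient norm at most one. The conditional mean of $e^{4|\zeta|}$ is thus at most $2e^8$. We claim that
$$ER^2\le\kappa^2V,\qquad E(R^2e^{2|\zeta|})\le C\kappa^2V. \tag{9}$$

In case (b) this follows from (C2) and (8). In case (a), the conditional second moment of $\tilde y$ given the design is at most $\sigma^2+\Delta(\mathbf X)^2$, and the term $\sigma^2$ is handled in the same way. For the other term, write $E_D$ for expectation given the depths. By (F1) and Minkowski's inequality,
$$(E_D\Delta^4)^{1/2}\le3^d\|\Delta\|^2,\qquad(E_D\|\mathbf a\|^4)^{1/2}\le\sum_u(E_Da_u^4)^{1/2}\le3^dE_D\|\mathbf a\|^2.$$
Moreover, $E_D(\|\mathbf a\|^4e^{4|\zeta|})\le2e^8E_D\|\mathbf a\|^4$. The Cauchy–Schwarz inequality and averaging over the depths give (9).

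*Step 3: Concentration in all correct states.* If $\kappa^2V=0$, then (8) and (9) give $\langle g,\phi\rangle=0$, and (12) below is trivial. Otherwise put
$$K=\delta^2s\lambda,\qquad B^2=n_2\kappa^2V/K,\qquad W_i=\tilde y_i\Phi_i\,1\{R_i\le B\}.$$
Since $|\tilde y\Phi|=R|\zeta|$, (8) and (9) give
$$EW_i\ge\langle g,\phi\rangle-E(R^2|\zeta|)/B\ge\langle g,\phi\rangle-CKB/n_2.$$
Next use $e^{-x}\le1-x+x^2e^{|x|}/2$, together with $|W_i|/B\le|\zeta_i|$ and $\zeta^2\le e^{|\zeta|}$. By (9),
$$Ee^{-W_i/B}\le\exp(-EW_i/B+CK/n_2).$$
The runs are independent. So, except with probability $e^{-K}$,
$$\sum_iW_i\ge n_2\langle g,\phi\rangle-CKB. \tag{10}$$

The variables $\min(R_i^2/B^2,1)$ lie in $[0,1]$, and their sum has mean at most $K$. By Chernoff's inequality, except with probability $e^{-\delta^2K}$,
$$\sum_i\min(R_i^2/B^2,1)\le(1+2\delta)K. \tag{11}$$
By (7), $2(L+1)^se^{-\delta^2K}\le2\Lambda^{-9s}\le\delta$. Thus, except with probability $\delta$, (10) and (11) hold in every correct state with $\kappa^2V>0$.

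*Step 4: The final state.* Let $k$ be the number of runs with $R_i>B$ in the final state. By (11), $k\le2K\le s\lambda$. Hence $I_k=\{i:R_i\le B\}$ is among the sets that were tried, and
$$\sum_{i\in I_k}R_i^2\le(1+2\delta)n_2\kappa^2V.$$

For each $u\in A\setminus F$, the true test with this $k$ failed. In that test, $a_{iu}\xi_i(u,\pi_ub)=a_{iu}X_{iu}$. Summing the reversed inequalities (4) over at most $s$ groups, and applying the Cauchy–Schwarz inequality, gives
$$\sum_iW_i\le\{2s\lambda(1+2\delta)n_2\kappa^2V\}^{1/2}.$$
Now $KB=\delta(s\lambda n_2\kappa^2V)^{1/2}$, and Lemma 1 gives $V\le(L+H)\|\phi\|^2/(1-2\delta)$. Combining these with (10),
$$\langle g,\phi\rangle\le\kappa\|\phi\|\Big\{\frac{(2+C\delta)s\lambda(L+H)}{n_2}\Big\}^{1/2}\le\kappa\|\phi\|\sqrt\rho. \tag{12}$$
The last step uses $\lambda(L+H)\le(1+\delta)\{\log p+(H+1)\log Q\}$.

Finally, $g-\hat g=\Delta-\phi$ and $\langle\Delta,\phi\rangle=\langle g,\phi\rangle$. Therefore
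$$\|\Delta\|^2=\|\hat g-g\|^2+2\langle g,\phi\rangle-\|\phi\|^2\le\|\hat g-g\|^2+\kappa^2\rho.$$
Since the final state is correct, only active factors are selected and $\|\hat f-f\|=\|\Delta\|$. Substituting the two values of $\kappa^2$ proves (a) and (b). ∎

### Two Lemmas on the Pilot

**Lemma 2.** Let $(\mathbf w_i,y_i)$, $i\le n$, be independent and identically distributed, with $\mathbf w_i$ uniform on a cube. Let $\mathbf z_i$ list $N$ distinct terms of order at most $d$ in $\mathbf w_i$. Suppose that $y_i=\mathbf z_i^\top\boldsymbol\theta+\epsilon_i$, where $E(\epsilon_i\mid\mathbf w_i)=0$, $E\epsilon_i^2\le\sigma_0^2$, and $\boldsymbol\theta$ has at most $k$ nonzero entries, $1\le k\le N$. Put $\psi=k\log(eN/k)$. If $n\ge C_d\psi$, there is an event $\mathcal E$ of probability at least $1-e^{-c_dn}$ such that the estimate (5) satisfies
$$E\big(\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^21_{\mathcal E}\big)\le C_d\sigma_0^2\psi/n.$$

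*Proof.* Suppose that each coordinate of $\boldsymbol\gamma\in\mathbb R^N$ is a sum of independent signs with coefficient norm one. Then $Ee^{\gamma_j^2/4}\le2$. Jensen's inequality gives $\exp\{E\|\boldsymbol\gamma\|_{(k)}^2/(4k)\}\le2N/k$, so $E\|\boldsymbol\gamma\|^2_{(k)}\le4\psi$. By symmetrization, $\nu=\|n^{-1}\mathbf Z^\top\boldsymbol\epsilon\|_{(k)}$ satisfies $E\nu^2\le16\sigma_0^2\psi/n$.

Separating the $k$ largest entries of a vector $\mathbf b$ from the rest shows that
$$\mathbf b^\top\mathbf v\le\|\mathbf b\|_{(k)}\big(\|\mathbf v\|+k^{-1/2}\|\mathbf v\|_1\big). \tag{13}$$
Apply (F2) to $\mathcal K=\{\mathbf v:\|\mathbf v\|=1,\ \|\mathbf v\|_1\le3\sqrt k\}$ with $a=1/4$. By (13), $W\le8\sqrt\psi$. By (F1) and the Paley–Zygmund inequality, $P(|\mathbf z^\top\mathbf v|\ge1/2)\ge c_0=9^{-d}/2$.

Take $t=c_0\sqrt n/4$ and $\hat{\boldsymbol\Sigma}=\mathbf Z^\top\mathbf Z/n$. For $n\ge C_d\psi$, we obtain an event $\mathcal E$ of the stated probability on which $\mathbf v^\top\hat{\boldsymbol\Sigma}\mathbf v\ge c_0^2/64=81^{-d}/256$ for all $\mathbf v\in\mathcal K$.

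Now let $\mathbf v=\hat{\boldsymbol\theta}-\boldsymbol\theta$. Compare the criterion (5) at $\hat{\boldsymbol\theta}$ and at $\boldsymbol\theta$, using $\|\hat{\boldsymbol\theta}\|_1-\|\boldsymbol\theta\|_1\ge\|\mathbf v\|_1-2\sqrt k\|\mathbf v\|$. This gives
$$k^{-1/2}\|\mathbf v\|_1+\Gamma\|\hat{\boldsymbol\Sigma}\mathbf v\|_{(k)}\le2\|\mathbf v\|+2\Gamma\nu.$$
If $\|\mathbf v\|>2\Gamma\nu$, both terms on the left are at most $3\|\mathbf v\|$. Then $\mathbf v/\|\mathbf v\|\in\mathcal K$, while (13) gives $\mathbf v^\top\hat{\boldsymbol\Sigma}\mathbf v\le12\|\mathbf v\|^2/\Gamma$. This is impossible on $\mathcal E$. Hence $\|\mathbf v\|\le2\Gamma\nu$ on $\mathcal E$. ∎

**Lemma 3.** Assume (C1) and $d\ge2$, and put $\chi=s^{d-1/2}\log^3(2s)$. If $n_0\ge C_{d,\delta}\chi$, then for any $h$, with probability at least $1-4\delta$, the screened set satisfies
$$\|g-g^U\|^2\le C_{d,\delta}\,\sigma^2\chi/n_0.$$

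*Proof.* Constants here depend on $d$ and $\delta$. Let $A=h(S)$ and $\iota_u=\sum_{T\ni u}g_T^2$. If $\mathbf w^b$ denotes the levels held fixed in block $b$, the main effect of group $u$ in that block is
$$\beta_{bu}=\sum_{T:\,T\cap J_b=\{u\}}g_T\,w^b_{T\setminus\{u\}}.$$
Given $u\in J_b$, we have $E\beta_{bu}^2\ge2^{1-d}\iota_u$, and (F1) gives $E\beta_{bu}^4\le9^{d-1}\iota_u^2$. By the Paley–Zygmund inequality, each block has $\beta_{bu}^2\ge2^{-d}\iota_u$ with probability at least $36^{-d}/(2\sqrt s)$. By the choice of $K_0$, except with probability $\delta$,
$$\tau_u^2:=\sum_b\beta_{bu}^2\ge2^{-d}\iota_u\quad\text{for all }u\in A. \tag{14}$$

Since $Ee^{|J_b\cap A|}\le e^{\sqrt s}$, every block has $|J_b\cap A|\le s_0$ except with probability $\delta$. Condition on such sets and on the fixed levels. The half-differences in each block then satisfy Lemma 2 with $\sigma_0=\sigma$ and $\psi\le Ck_0\log(2s)$.

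The largest odd number not exceeding $d$ is at most $2d-3$. Hence $k_0\le Cs^{d-3/2}$ and $K_0^2k_0\log(2s)\le C\chi$. Each block has $\lfloor n_0/(2K_0)\rfloor$ pairs. If $n_0/\chi$ exceeds a large enough constant, Lemma 2 therefore applies, and its $K_0$ events all hold except with probability $\delta$. By Markov's inequality, except with a further probability $\delta$,
$$\sum_{b,u}(\hat\beta_{bu}-\beta_{bu})^2\le C\sigma^2\chi/n_0.$$
By the triangle inequality, the same bound holds for $\sum_u(\hat\tau_u-\tau_u)^2$, where $\hat\tau_u=(\sum_b\hat\beta_{bu}^2)^{1/2}$.

Since $|U|=s\ge|A|$, we can match each $u\in A\setminus U$ with a distinct $u'\in U\setminus A$. Then $\hat\tau_u\le\hat\tau_{u'}$ and $\tau_{u'}=0$, so $\tau_u\le|\hat\tau_u-\tau_u|+|\hat\tau_{u'}-\tau_{u'}|$. With (14),
$$\|g-g^U\|^2\le\sum_{u\in A\setminus U}\iota_u\le2^{d+1}\sum_u(\hat\tau_u-\tau_u)^2\le C\sigma^2\chi/n_0.\qquad∎$$

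### Proof of Theorem 2

Put $\Psi=(\sqrt q+\sqrt{2s\log p})^2$ and
$$n_0=\lfloor\delta n\rfloor,\qquad n_1=\big\lfloor\{\delta+(1-3\delta)\sqrt{q/\Psi}\}\,n\big\rfloor,\qquad n_2=\big\lfloor\{\delta+(1-3\delta)\sqrt{2s\log p/\Psi}\}\,n\big\rfloor.$$
These sum to at most $n$. For $n\ge2/\delta$, each is at least $\delta n/2$, and
$$\frac q{n_1}+\frac{2s\log p}{n_2}\le\frac{\Psi}{(1-3\delta)n}. \tag{15}$$

Use $n_0$ screening runs, $n_1$ pilot runs with independent uniform $\mathbf w_i\in\{-1,1\}^m$, and $n_2$ labeling runs. Since $q\ge(s/d)^d$, we have $\chi\le C_dq$, so Lemma 3 applies. Let $\hat g$ be the least squares fit, on the $n_1$ runs, of the $q$ terms $\mathbf z_i$ of order at most $d$ in $U$.

Condition on $h$ and $U$. By (F1) and (F3), the normalized Gram matrix has least eigenvalue at least $1-\delta$, except with probability $\delta$. Then $\|\hat g-g^U\|\le(\|\mathbf b_1\|+\|\mathbf b_2\|)/(1-\delta)$, where
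$$\mathbf b_1=\frac1{n_1}\sum_i\epsilon_i\mathbf z_i,\qquad\mathbf b_2=\frac1{n_1}\sum_i(g-g^U)(\mathbf w_i)\,\mathbf z_i,$$
and the $\epsilon_i$ are the Gaussian errors. The summands have mean zero, $\|\mathbf z_i\|^2=q\le n_1$, and $E(\mathbf z_1^\top\mathbf z_2)^2=q$. It follows that
$$E\|\mathbf b_1\|^2=\frac{\sigma^2q}{n_1},\qquad\operatorname{var}\|\mathbf b_1\|^2\le\frac{4\sigma^4q}{n_1^2},\qquad E\|\mathbf b_2\|^2\le\|g-g^U\|^2.$$
Combine the inequalities of Chebyshev and Markov with Lemma 3. Except with total probability $7\delta$,
$$\|\hat g-g\|^2\le(1+5\delta)\frac{\sigma^2q}{n_1}+C_{d,\delta}\frac{\sigma^2(\sqrt q+\chi)}n.$$

The assumption on $n$ ensures that $9^d\rho\le\delta$. Theorem 1(a) and (15) now show that, with probability at least $1-10\delta$, no inactive factor is selected and
$$\|\hat f-f\|^2\le\frac{\sigma^2}n\Big[(1+C\delta)\Psi+C_{d,\delta}\{\sqrt q+\chi+s\log(2s)+s\log\log p\}\Big].$$
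The first three terms in braces are $o(q)$ as $s\to\infty$, and are bounded for bounded $s$. The last is $o(s\log p)$. The expression in braces is therefore $o(\Psi)$ as $p\to\infty$, uniformly in $s$. Taking $\delta$ to be a small multiple of $\eta$, and then $p$ large, gives (6).

Since $s\le n$ and $\log p\le n$, both $m^d$ and $Q$ are at most $n^{C_{d,\eta}}$. This gives the running time. ∎

### Proof of Theorem 3

Take $\delta=\eta/10$, $n_0=n_1=n_2=\lfloor n/3\rfloor$, and $k=1+s+r\le3r$. Use the same three kinds of runs as above. For any $h$, the polynomial $g$ has at most $k$ terms. The function $r\log(es^2/r)$ increases on $[s,s^2]$, so $\Psi_r\ge s\log p$ and $\rho\le C_\eta\Psi_r/n$.

If $r\le s^{7/4}$, apply (5) on the $n_1$ runs to all terms of order at most two in the $m$ groups. Since $s^2/r\ge s^{1/4}$, Lemma 2 applies with $\sigma_0=\sigma$ and
$$\psi\le C_\eta\,r\log(es)\le C_\eta\Psi_r.$$

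If $r>s^{7/4}$, then $\chi=s^{3/2}\log^3(2s)\le Cr$. Lemma 3 gives $\|g-g^U\|^2\le C_\eta\sigma^2\Psi_r/n$, except with probability $4\delta$. Apply (5) on the $n_1$ runs to the $q\le s^2$ terms in $U$, with target $g^U$. The errors $y_i-g^U(\mathbf w_i)$ have mean zero given the levels of $U$. Their second moment is at most $\sigma^2+\|g-g^U\|^2\le C_\eta\sigma^2$. So Lemma 2 applies with $\psi\le3r\log(es^2/r)$.

In both cases, Markov's inequality gives $\|\hat g-g\|^2\le C_\eta\sigma^2\Psi_r/n$, except with total probability $6\delta$. The assumption on $n$ ensures that $81\rho\le1/2$, and Theorem 1(a) completes the proof. The running time is bounded as before. ∎

### Proof of Theorem 4

We use two priors. Under each, a probability bound averaged over the prior must hold for some model drawn from it.

*A Search Prior.* Take $k$ disjoint blocks of $N$ terms each, and a fixed polynomial $f_0$ that contains none of these terms. Let $T_b$ be uniform in block $b$, independently, and put
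$$f=f_0+\mu\sum_{b\le k}x_{T_b},\qquad\mu^2=2(1-\delta)^2\sigma^2(\log N)/n.$$
Call a term *large* if its estimated coefficient is at least $\delta\mu$ in absolute value. Let $E_b(T)$ be the event that $T$ is large and that block $b$ has at most $\delta^{-2}+1$ large terms. If $E_b(T_b)$ fails, block $b$ contributes at least $(1-\delta)^2\mu^2$ to the error.

Condition on the other blocks. Let $P_T$ be the law of the experiment when $T_b=T$, and let $P_0$ be its law when the term from block $b$ is deleted. Under $P_T$,
$$\log\frac{dP_T}{dP_0}=\frac{\mu}{\sigma^2}\sum_ix_{i,T}\,\epsilon_i+\frac{n\mu^2}{2\sigma^2}.$$
Each sign $x_{i,T}$ is chosen before $\epsilon_i$ is drawn. Even for a sequential design, this variable is therefore normal with mean $(1-\delta)^2\log N$ and variance twice the mean. It exceeds $(1-\delta)\log N$ with probability $o(1)$ as $N\to\infty$.

Since $\sum_TP_0\{E_b(T)\}\le\delta^{-2}+1$, we obtain, for $N\ge C_\delta$,
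$$\frac1N\sum_TP_T\{E_b(T)\}\le(\delta^{-2}+1)N^{-\delta}+o(1)\le\delta^2.$$
By Markov's inequality, with probability at least $1-\delta$, at most $\delta k$ of the events $E_b(T_b)$ occur. In that case
$$\|\hat f-f\|^2\ge(1-\delta)^5\,2\sigma^2k(\log N)/n. \tag{16}$$
Taking $k=s$ blocks of $N=\lfloor p/s\rfloor$ main effects, with $\delta$ small, proves (a).

*A Gaussian Prior.* Give $k$ fixed terms independent $\mathrm N\{0,\sigma^2/(\delta n)\}$ coefficients, and fix all other coefficients. The rule that chooses the design points does not involve the unknown coefficients. The posterior is therefore normal with precision $(\mathbf Z^\top\mathbf Z+\delta n\mathbf I)/\sigma^2$. Its eigenvalues $\lambda_j$ are at least $\delta n/\sigma^2$, and their average is $(1+\delta)n/\sigma^2$.

By Anderson's inequality, given the data, the squared error is stochastically at least $\sum_j\gamma_j^2/\lambda_j$, where the $\gamma_j$ are independent standard normal. This sum has mean at least $k\sigma^2/\{(1+\delta)n\}$ and variance at most $2k\sigma^4/(\delta n)^2$. Take all $k=q$ terms in $s$ fixed factors; the resulting model is hereditary almost surely. Chebyshev's inequality then proves (b).

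For every $k\ge1$, the sum is also at least $(\sum_j|\gamma_j|)^2/\sum_j\lambda_j$. With probability at least $1/2$, at least half of the $|\gamma_j|$ exceed their population median. Hence, with probability at least $1/2$,
$$\|\hat f-f\|^2\ge c\,\sigma^2k/n. \tag{17}$$

*Part (c).* Take $\delta=1/10$. It suffices to treat the larger of the two terms of $\Psi_r$. For $s\log(ep/s)$, use main effects with $k=s$, $N=\lfloor p/s\rfloor$, and $f_0=0$. For $r\log(es^2/r)$, use interactions among the first $s$ factors, with $k=r$, $N=\lfloor\binom s2/r\rfloor$, and $f_0=x_1+\dots+x_s$. In either case apply (16) if $N\ge C_\delta$, and (17) otherwise. All these models lie in $\mathcal H(p,s,r)$. ∎
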